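\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UH}{\mathbb{H}}
\newcommand{\PL}{\mathbb{P}^1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sob}{\mathcal{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The spectral density of random clustered networks with bounded degrees\\ of at least three is smooth outside a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limiting eigenvalue distribution of Newman--Miller networks, in which each node carries a random number of single edges and triangles. Assuming that the degrees are bounded and at least three, we prove that this distribution has an infinitely differentiable density outside a finite set. In particular, it consists of finitely many peaks and an absolutely continuous part. The degree fluctuations need not be weak, and no continuous disorder is added. We allow on-site energies with finitely many values, so the theorem also covers the Laplacian of these networks and the Anderson--Bernoulli model on the Bethe lattice at every disorder strength. The proof solves the cavity equations directly on the real axis. For irreducible heterogeneous ensembles, they have a smooth and linearly stable solution at all but finitely many energies. The theorem is false if nodes of degree two are allowed.
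\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a large sparse network can be computed with the cavity method \cite{Rogers,BL}, which extends to networks with short loops \cite{Metz,NewmanLoops}. Pham, Peron and Metz \cite{PPM} carried out this extension for the clustered model of Newman \cite{Newman} and Miller \cite{Miller}. They obtained distributional equations for the resolvent and used them to study how fluctuations in the number of triangles shape the spectral density.

These equations determine the spectrum as a measure. For heterogeneous networks, the curves drawn from them are computed with a regularizer $\varepsilon>0$, which hides all structure below that scale. Whether there is a density at $\varepsilon=0$, and how regular it is, is a separate question. The difficulty is that topological disorder is discrete, so Wegner's averaging argument \cite{Wegner} does not apply. On a chain, discrete disorder can in fact destroy the density: a strong Bernoulli potential produces a singular continuous part \cite{CKM}.

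Several partial results are known for networks without triangles. Bordenave, Sen and Vir\'ag \cite{BSV} decided when the limiting measure has a continuous part, and Ref.~\cite{Threshold} treats the emergence of an absolutely continuous part. Salez \cite{Salez} proved that there are only finitely many atoms if the degrees are bounded and at least two. General bounds on the modulus of continuity are logarithmic \cite{Bordenave}. When the relative degree fluctuations are small, there are intervals of purely absolutely continuous spectrum \cite{Keller,AB}. For the Anderson model on the Bethe lattice, smoothness is known for potentials close to the Cauchy law \cite{AK} and for regular potentials at strong disorder \cite{DK,Kaminaga}. Bourgain \cite{Bourgain} obtained finite orders of smoothness on a chain with a weak Bernoulli potential of suitable algebraic strength. To our knowledge, these results do not exclude a singular continuous part even for a random network with equally many nodes of degrees three and four.

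In this paper we settle the question for all Newman--Miller ensembles whose degrees are bounded and at least three. We prove that the spectral measure has a $C^\infty$ density outside a finite set. The result is not perturbative, and it does not depend on whether the eigenvectors are localized. For heterogeneous ensembles we describe a finite set that contains all the exceptional energies. At any spectral edge outside this set, the density vanishes faster than every power.

The proof has three steps. First, a counting argument shows that the cavity fields have no atoms at $\varepsilon=0$. It adapts Salez's use of mass transport \cite{Salez} from exact eigenvalues to approximate resonances. Second, we show that every solution without atoms is smooth. The key estimate is a H\"older bound that uses branching in place of the moment assumption of the classical theory \cite{BougerolLacroix}. We then apply Li's theorem on Fourier decay \cite{Li} and alternate convolutions with inversions, as in Refs.~\cite{ST,CK}. Third, we prove linear stability by analyzing the equality case of the Schwarz lemma. Hyperbolic contraction on trees was used earlier, at weak disorder, by Froese, Hasler and Spitzer \cite{FHS}.

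Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:cavity} puts the cavity equations in a form suited to real energies. Section~\ref{sec:results} states the theorem and deduces it from the three steps, which are proved in Appendices~\ref{app:atoms}, \ref{app:smooth} and \ref{app:stable}. Section~\ref{sec:discussion} discusses the limits of the result.

\section{The random clustered network model}
\label{sec:model}

Each of $N$ nodes independently receives a \emph{class} $(s,t,v)$ from a distribution $p$. The node gets $s$ stubs, $t$ triangle corners and an on-site energy $v\in\R$. Stubs are paired and corners are grouped in triples uniformly at random, and leftovers are discarded. Let $A$ be the adjacency matrix, with weight $J_e$ on single edges and $J_\Delta$ on the edges of triangles. We study $M=A+\operatorname{diag}(v_i)$ under the assumptions
\begin{equation}
p\ \text{has finite support},\qquad 3\le s+2t\le k_{\max},\qquad J_e,J_\Delta\in\R\setminus\{0\}.
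\label{assume}
\end{equation}
The choice $v=0$ gives the adjacency matrix of Ref.~\cite{PPM}, and $v=-J_es-2J_\Delta t$ gives minus the Laplacian. Taking $t=0$, $s$ constant and $v$ two-valued gives the Anderson--Bernoulli model on a random regular graph, whose limit is the Bethe lattice.

A class is \emph{mixed} if $s,t\ge1$. An ensemble is \emph{irreducible} if it has a mixed class, or no triangles, or no single edges. Every other ensemble is a disjoint union of two irreducible ones. An irreducible ensemble is \emph{regular} if it has only one class, and \emph{heterogeneous} otherwise.

\section{The spectral density and the cavity equations}
\label{sec:cavity}

As $N\to\infty$, the network converges locally to a random tree of edges and triangles with root $o$. Since the degrees are bounded, the empirical eigenvalue distribution of $M$ converges, by the method of moments, to the expected spectral measure $\rho$ at the root. Thus
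\begin{equation}
\int\frac{\rho(d\lambda)}{\lambda-z}=\E\,G_{oo}(z),\qquad G(z)=(M-z)^{-1},
\end{equation}
for $z$ in the upper half plane $\UH$.

\subsection{Mapping the network onto a tree}

Replace each triangle by a new \emph{triangle vertex}, joined to its three nodes by edges of weight $J_\Delta$. The result is a tree $\T$ with edge weights $J_{xy}\in\{J_e,J_\Delta\}$ and weighted adjacency matrix $B$. Define a diagonal matrix $D(z)$ by
\begin{equation}
D_x=z-v_x+J_\Delta t_x\ \ \text{at nodes},\qquad D_x=J_\Delta\ \ \text{at triangle vertices}.
\end{equation}
The Schur complement of $B-D(z)$ on the nodes is $M-z$. The usual recursion on a tree therefore gives $G_{xx}=-1/X_x$ at each node, where
\begin{equation}
X_x=D_x+\sum_{y\sim x}h_{y\to x},\qquad
X_{x\to y}=X_x-h_{y\to x},\qquad
h_{x\to y}=-\frac{J_{xy}^2}{X_{x\to y}}.
\label{recursion}
\end{equation}
For $z\in\UH$, the \emph{message} $h_{x\to y}$ lies in $\UH$ and depends only on the branch behind $x$.

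The degrees in $\T$ lie between $2$ and $k_{\max}$. We call a vertex \emph{branching} if its degree is at least three. The other vertices are the nodes with $(s,t)=(1,1)$ or $(0,2)$. Each of these is adjacent to a triangle vertex, so a path of non-branching vertices has at most two vertices.

\subsection{The distributional equations}

Messages have three types: $e$ from node to node, $u$ from node to triangle vertex, and $d$ from triangle vertex to node. We omit types that do not occur. In distribution,
\begin{equation}
h_e=\frac{-J_e^2}{D+\sum^{s-1}h_e+\sum^{t}h_d},\qquad
h_u=\frac{-J_\Delta^2}{D+\sum^{s}h_e+\sum^{t-1}h_d},\qquad
h_d=\frac{-J_\Delta^2}{J_\Delta+\sum^2h_u}.
\label{rde}
\end{equation}
Here $\sum^j$ denotes a sum of $j$ independent copies, and $D=z-v+J_\Delta t$. The class is drawn from $sp/\langle s\rangle$ in the first equation and from $tp/\langle t\rangle$ in the second. For $v=0$, these equations are a scalar form of those in Ref.~\cite{PPM}. In an irreducible ensemble, every type can be reached from every other by passing repeatedly to inputs.

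\subsection{The equations on the real axis}

Let $\PL=\R\cup\{\infty\}$, and let $\overline\UH=\UH\cup\PL$, a closed disc. Write $C_w$ for the Cauchy law with center $\operatorname{Re}w$ and width $\im w$, with $C_w=\delta_w$ for $w\in\PL$. The \emph{sweep} of a law $\tilde\nu$ on $\overline\UH$ is the law $\int C_w\,\tilde\nu(dw)$ on $\PL$. This is Lloyd's substitution \cite{Lloyd}. Sweeping is weakly continuous and preserves the integrals of holomorphic functions that are continuous on $\overline\UH$. It commutes with independent sums and with $PSL_2(\R)$. Hence, for real $z=\lambda$, any solution of Eq.~(\ref{rde}) on $\overline\UH$ sweeps to a solution on $\PL$.

It is convenient to eliminate the non-branching vertices. For each type $a$ that a branching vertex can send, consider the denominator in Eq.~(\ref{rde}), conditioned on the sender being branching. Following each of its inputs back to the next branching vertex gives the \emph{reduced system}
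\begin{equation}
X=\sum_{i=1}^K m_i(X_i),\qquad 2\le K\le k_{\max}.
\label{reduced}
\end{equation}
Here $X$ has type $a$, and the \emph{rule} $(K,(a_i),(m_i))$ is drawn from a finite list that depends on $a$. Given the rule, the $X_i$ are independent and have types $a_i$. The maps $m_i\in PSL_2(\R)$ depend analytically on $\lambda$, and the diagonal term is absorbed into $m_1$. The reduced system is again irreducible.

We write Eq.~(\ref{reduced}) as $\nu=R_\lambda\nu$, where $\nu=(\nu_a)$ is the family of laws. We also set $Y_i=m_i(X_i)$ and $V_i=\sum_{j\ne i}Y_j$. The derivative of $R_\lambda$ at a solution is
\begin{equation}
(L\mu)_a=\E_a\sum_i\operatorname{law}(V_i)*(m_i)_*\mu_{a_i},
\label{linear}
\end{equation}
where $\E_a$ averages over the rules for $a$.

For a complex measure $\mu$ on $\PL$, put $c_j(\mu)=\int[(x-i)/(x+i)]^j\,d\mu$. The Sobolev space $\Sob^\gamma$ of the circle $\PL$ has squared norm $\sum_{j\in\mathbb Z}(1+|j|)^{2\gamma}|c_j|^2$. A measure is \emph{smooth} if it lies in every $\Sob^\gamma$. M\"obius maps act boundedly and strongly continuously on these spaces, and each derivative with respect to the map costs one unit of $\gamma$. We write $\Sob_0^\gamma$ for the space of families $(\mu_a)$ in $\Sob^\gamma$ whose members all have total mass zero.

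\section{Results}
\label{sec:results}

\begin{theorem}
\label{main}
Under the assumptions (\ref{assume}), there is a finite set $\mathcal F\subset\R$ such that $\rho$ has a $C^\infty$ density on $\R\setminus\mathcal F$. In particular, $\rho$ is the sum of finitely many atoms and an absolutely continuous measure.
\end{theorem}

The spectral measure of a disjoint union is a convex combination, so it suffices to treat irreducible ensembles.

\subsection{Regular networks}

Suppose that Eq.~(\ref{rde}) has a solution in which the messages are nonzero complex constants. Put $x=h_e$ and $y=h_d+J_\Delta$. The third equation gives $h_u=-J_\Delta y/(2h_d)$, so $y\neq0$. For each class, the field $X=z-v+sx+ty$ then satisfies
\begin{equation}
X=x-\frac{J_e^2}{x}\ \ \text{if } s\ge1,\qquad
X=y+J_\Delta-\frac{2J_\Delta^2}{y}\ \ \text{if } t\ge1.
\label{constant}
\end{equation}

In a regular ensemble the messages are constant. Equation~(\ref{constant}) shows that $x$, $y$ and hence $z$ are algebraic over $\mathbb C(X)$. Thus $G_{oo}=-1/X$ is an algebraic function of $z$. It continues analytically across $\R$ outside a finite set, which proves Theorem~\ref{main} in this known case \cite{Metz,PPM}.

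\subsection{Heterogeneous networks}

Let $\Lambda_n$ be the set of real zeros of the determinants $\det(B-D(\lambda))_{\mathcal C}$, where $\mathcal C$ ranges over the subtrees with at most $n$ vertices that can occur in $\T$. The leading coefficient of each determinant is, up to sign, a power of $J_\Delta$. Hence $\Lambda_n$ is finite. Let $\Lambda_v$ consist of the numbers $v$ and $v+J_\Delta$ for all classes. Let $\Lambda_*$ be the set of real $\lambda$ at which Eq.~(\ref{rde}) has a solution in nonzero complex constants. We prove the theorem with
\begin{equation}
\mathcal F=\Lambda_n\cup\Lambda_v\cup\Lambda_*,
\end{equation}
where $n\ge2k_{\max}+3$ depends only on $p$ and is fixed in Appendix~\ref{app:atoms}.

\begin{lemma}
\label{hyp}
The set $\Lambda_*$ is finite. For $\lambda\notin\mathcal F$, the reduced system has the following properties.
\begin{itemize}
\item[(H1)] Every map in every rule satisfies $m(\infty)\ne\infty$.
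\item[(H2)] If $m$ is a map applied to type $a$, then $m\big(\sum_im_i(\infty)\big)\ne\infty$ for every rule for $a$.
\item[(H3)] There are no points $w_a\in\UH$ such that $w_a=\sum_im_i(w_{a_i})$ for all types $a$ and all rules for $a$.
\end{itemize}
\end{lemma}

\begin{proof}
For a constant solution, Eq.~(\ref{constant}) and irreducibility show that $X$ is the same for all classes. Two distinct classes therefore give
\begin{equation}
(s-s')x+(t-t')y=v-v'.
\label{line}
\end{equation}
Without mixed classes only one of $x,y$ occurs, and it has at most one possible value. With a mixed class, the two expressions in Eq.~(\ref{constant}) must also agree. This happens at only finitely many points of any line. Indeed, this is clear if $x$ or $y$ is constant on the line. If they agreed identically on a line $x=\kappa y+\kappa'$ with $\kappa\neq0$, comparing poles would give $\kappa'=0$, and comparing constant terms would give $J_\Delta=0$. Since $(x,y)$ determines $\lambda$, the set $\Lambda_*$ is finite.

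Setting a field to $\infty$ removes the branch behind it. Thus, up to an additive constant, each quantity in (H1) and (H2) is the message sent by a finite subtree with at most $2k_{\max}+3$ vertices. By Cramer's rule it is finite for $\lambda\notin\Lambda_n$.

Suppose that (H3) fails. The chains of non-branching vertices on different inputs are chosen independently. Hence every message type that enters a branching vertex takes a single value in $\UH$. Every other type is mapped injectively into such a type along a chain, so it is constant too. This gives $\lambda\in\Lambda_*$.
\end{proof}

The three main steps are the following.

\begin{proposition}
\label{atoms}
For $\lambda\notin\mathcal F$, Eq.~(\ref{rde}) with $z=\lambda$ has a solution on $\PL$ without atoms. Hence so does Eq.~(\ref{reduced}).
\end{proposition}

\begin{proposition}
\label{smooth}
Under (H1), every solution of Eq.~(\ref{reduced}) on $\PL$ without atoms is smooth.
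\end{proposition}

\begin{proposition}
\label{stable}
Under (H1)--(H3), the derivative $L$ at a smooth solution has spectral radius less than one on $\Sob_0^\gamma$, for every $\gamma\ge0$.
\end{proposition}

We also use the properties of convolution in Lemma~\ref{conv} of Appendix~\ref{app:smooth}.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\lambda_0\notin\mathcal F$ and an integer $k\ge1$. Let $\nu$ be a smooth solution of the reduced system at $\lambda_0$.

\emph{Finite approximations.} Number the generations of branching vertices outward from the root, which has generation zero. Cut $\T$ at generation $2j+1$, and replace the fields there by independent samples from $\nu$, which do not depend on $z$. Eliminating the triangle vertices almost surely gives a finite real symmetric matrix. It agrees with $M$ on a ball whose radius grows with $j$. Its expected spectral measure $\rho_j$ at the root therefore converges weakly to $\rho$.

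For this matrix and $z\in\UH$,
\[
\E\,G_{oo}(z)=i\int_0^\infty\E\,e^{i\xi X_o}\,d\xi .
\]
The swept laws of the messages arise from $\nu$ by finitely many mixtures, M\"obius maps and convolutions, including convolutions with $C_z$. They are thus continuous in $\Sob^0$ for $z\in\UH\cup\R$. The root receives at least two messages, whose characteristic functions are continuous in $L^2(d\xi)$. So the integral extends continuously to $\R$. It follows that $\rho_j$ has a density, whose value at $\lambda$ is the density of $X_o(\lambda)$ at zero. The fields of the first generation have the laws $\mu_j(\lambda)=R_\lambda^{2j}\nu$.

\emph{Contraction.} We claim that, for $\gamma\ge1$, the derivative of $R_\lambda^2$ at $\mu$ tends to $L^2$ in operator norm on $\Sob_0^\gamma$ as $\lambda\to\lambda_0$ and $\mu\to\nu$ in $\Sob^\gamma$. This derivative is a finite sum of operators
\[
\eta\mapsto W*m_*(W'*m'_*\eta).
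\]
The measures $W,W'$ depend continuously on $(\lambda,\mu)$ in $\Sob^\gamma$. By Lemma~\ref{conv}(i), we may replace them by their smooth values at $(\lambda_0,\nu)$. The remaining difference from $L^2$ is $O(|\lambda-\lambda_0|)$ as a map $\Sob^\gamma\to\Sob^{\gamma-1}$. By Lemma~\ref{conv}(iii), it is uniformly bounded as a map $\Sob^\gamma\to\Sob^{\gamma+1}$. Interpolation proves the claim.

By Proposition~\ref{stable}, each of $\Sob_0^1,\dots,\Sob_0^{k+1}$ has an equivalent norm in which $\|L^2\|<1$. Hence the derivative of $R_\lambda^2$ is a uniform contraction in all these norms, for $\mu$ in a small $\Sob^{k+1}$ ball around $\nu$ and $\lambda$ in an interval $U\ni\lambda_0$. After shrinking $U$, the map $R_\lambda^2$ preserves this ball. So all $\mu_j(\lambda)$ lie in it.

\emph{Derivatives.} We show by induction on $l\le k$ that $\partial_\lambda^l\mu_j$ is bounded in $\Sob^{k+1-l}$, uniformly in $j$ and $\lambda\in U$. Differentiate $\mu_{j+1}=R_\lambda^2\mu_j$ exactly $l\geq1$ times. One term is the contraction above applied to $\partial_\lambda^l\mu_j$, which has mass zero. Every other term has some number $l'$ of derivatives on the M\"obius maps, and it involves derivatives of $\mu_j$ of order at most $\min(l-1,l-l')$. These terms are bounded in $\Sob^{k+1-l}$ by the induction hypothesis. Summing a geometric series gives the bound for $l$.

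The first $k$ derivatives of the law of $X_o(\lambda)$ are therefore bounded in $\Sob^1$, where evaluation of the density at zero is continuous. So the densities of the $\rho_j$ are bounded in $C^k(U)$, and $\rho$ has a $C^{k-1}$ density on $U$. Both $k$ and $\lambda_0$ were arbitrary.
\end{proof}

The theorem shows how heterogeneity changes the square-root edges of regular networks.

\begin{corollary}
Consider a heterogeneous ensemble satisfying (\ref{assume}), with $v=0$ and $J_e=J_\Delta=1$. If it has no triangles, or if it has no single edges, then the density vanishes to infinite order at the upper end $\lambda_+$ of its support.
\end{corollary}

\begin{proof}
The limiting network is a subgraph of the regular tree, or regular tree of triangles, with the largest allowed degree. It contains arbitrarily large balls of this regular graph with positive probability. So $\lambda_+$ is the norm of the regular graph, which exceeds the elements $0$ and $1$ of $\Lambda_v$. Equation~(\ref{line}) shows that $\Lambda_*$ is empty. Every element of $\Lambda_n$ is an eigenvalue of a finite subgraph with a nonpositive diagonal added, so it is smaller than $\lambda_+$. The density is thus smooth near $\lambda_+$ and zero to its right.
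\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that discrete disorder suffices to produce a smooth spectral density, away from finitely many energies, when the degrees are bounded and at least three. At the remaining energies, the regularized density computed from the cavity equations converges pointwise as $\varepsilon\to0$. The density also cannot detect a mobility edge that lies outside $\mathcal F$. This is consistent with the usual localization criterion, which concerns the growth of the imaginary parts of the messages. Proposition~\ref{stable} concerns only their swept laws.

The minimum degree cannot be lowered to two. Take unit weights, $v=0$, and the two classes $(s,t)=(0,1)$ and $(0,2)$. Chains of triangles of every length then occur as components with positive probability. Their largest eigenvalues are distinct, so $\rho$ has infinitely many atoms.

The theorem does not cover the negative binomial ensembles of Ref.~\cite{PPM}, which have both small and unbounded degrees. We have also not determined which points of $\mathcal F$ are true singularities. Finally, the proof uses the fact that edges and triangles act on a single scalar field by sums and M\"obius maps. It would be interesting to extend it to motifs that lack this property.

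\appendix

\section{Absence of atoms on the real axis}
\label{app:atoms}

Fix $\lambda\notin\Lambda_v$ and let $z=\lambda+i\varepsilon$. Root $\T$ at a node with probability $1/(1+\langle t\rangle/3)$, and at a triangle vertex otherwise. This is a local limit of uniformly rooted finite graphs, so it satisfies the mass transport principle \cite{AL}. Define
\[
\pi_x(y)=\frac{\im h_{y\to x}}{\im X_x},\qquad\text{so that}\quad\sum_{y\sim x}\pi_x(y)\le1 .
\]

Mark the tree with the messages, the signs of their real parts, the fields $X_x$ and the numbers $\pi_x(y)$. The marks lie in compact sets, so the marked tree converges in law along some sequence $\varepsilon\to0$. By Skorokhod's theorem we treat such limits as almost sure. Statements such as $X_x=0$ refer to the limit, while $o(1)$ and $O(1)$ refer to the sequence. The limit satisfies the mass transport principle. Given the class of the root, its incoming messages are independent. Let $q_a=\Pr(h_a=\infty)$.

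The main difficulty is that two infinite messages may cancel, so that Eq.~(\ref{rde}) need not pass to the limit.

\begin{lemma}
\label{notone}
If there is a mixed class, then $q_e,q_d\le1-c$, where $c>0$ depends only on $p$.
\end{lemma}

\begin{proof}
Fix a mixed class $(s,t,v)$. Take $k_{\max}+1$ independent copies of each of $h_e$ and $h_d$. Let $Z_e$ and $Z_u$ stand for the first two denominators in Eq.~(\ref{rde}) for this class, formed from any choice of distinct copies.

Suppose that $q_e>1-c$. With probability $1-O(c)$, all copies of $h_e$ tend to $\infty$ and all $Z_e$ tend to zero. On this event the copies of $h_d$ differ by $o(1)$, and so do those of $h_e$ if $s\ge2$. Hence $(s-1)h_e+th_d=O(1)$, and $Z_u=Z_e+h_e-h_d\to\infty$. It follows that $h_u$ has an atom at zero and $h_d$ has an atom at $-J_\Delta$, with masses bounded below independently of small $c$. For small $c$, our event therefore meets the event $h_d\to-J_\Delta$. This forces $s=1$ and $\lambda=v$, which is excluded.

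Suppose that $q_d>1-c$. With probability at least $1-3c$, three copies of $h_u$ have all pairwise sums tending to $-J_\Delta$, so each tends to $-J_\Delta/2$. Thus, with probability $1-O(c)$, all copies of $h_d$ tend to $\infty$ and all $Z_u$ tend to $2J_\Delta$. As before, $sh_e+(t-1)h_d=O(1)$ and $Z_e\to\infty$ on this event. So $h_e$ has an atom at zero whose mass is bounded below. For small $c$ this forces $t=1$ and $\lambda=v+J_\Delta$, which is also excluded.
\end{proof}

\begin{lemma}
\label{notwo}
There is an $n$, depending only on $p$, with the following property. If also $\lambda\notin\Lambda_n$, then almost surely no vertex receives two infinite messages.
\end{lemma}

\begin{proof}
Let $S=\{x:X_x=0\}$, and let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$.

\emph{Edges inside $S$.} For adjacent $x,y$, put $P=h_{x\to y}h_{y\to x}/J_{xy}^2$. At $\varepsilon>0$, Eq.~(\ref{recursion}) gives
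\[
X_xX_y=J_{xy}^2\frac{(P-1)^2}{P},\qquad
\frac{\pi_x(y)}{1-\pi_x(y)}\,\frac{\pi_y(x)}{1-\pi_y(x)}=|P|^2 .
\]
If $x,y\in S$, then $P\to1$, and so $\pi_x(y)+\pi_y(x)=1$ in the limit.

\emph{Edges leaving $S$.} With $h=h_{y\to x}$, we have $X_y=J_{xy}^2X_x/[h(h-X_x)]$. If $x\in S$ and $y\notin S$, it follows that $h_{y\to x}=0$, and then $h_{x\to y}=\infty$. Since $h_{y\to x}=0$, the vertex $y$ also receives an infinite message from another neighbor. So every vertex of $\partial S$ receives at least two.

\emph{Components of $S$ are large.} Consider a finite component of $S$. On each of its edges, either both messages are finite with product $J_{xy}^2$, or one is infinite and the other zero. Cut the edges of the second kind. There are more pieces than cut edges, so some piece $\mathcal C$ receives only zero messages from outside. Define a nonzero function on $\mathcal C$ by $\psi(y)/\psi(x)=-h_{y\to x}/J_{xy}$. The equations $X_x=0$ say that $(B-D(\lambda))_{\mathcal C}\psi=0$. As $\lambda\notin\Lambda_n$, every component of $S$ has more than $n$ vertices.

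\emph{Sinks.} Let $I_b$ be the set of neighbors that send an infinite message to $b$. Call $b$ a \emph{sink} if $b\notin S$, $|I_b|\ge2$, and $X_{b\to y}=\infty$ for all $y\in I_b$. For a sink, Eq.~(\ref{recursion}) gives $I_b\subset S$. Put $\omega_y=|h_{y\to b}|^2/\im h_{y\to b}$. For $y\in I_b$, with sums over $y'\in I_b\setminus\{y\}$, the Cauchy--Schwarz inequality gives
\[
\frac{\pi_y(b)}{1-\pi_y(b)}
=\omega_y\frac{\im X_{b\to y}}{|X_{b\to y}|^2}
\ge(1-o(1))\,\omega_y\frac{\sum\im h_{y'\to b}}{(\sum|h_{y'\to b}|)^2}
\ge(1-o(1))\frac{\omega_y}{\sum\omega_{y'}} .
\]
Hence $\sum_{y\in I_b}\pi_y(b)\ge1$ in the limit.

Let $\sigma$ be the probability that the root is a sink. We claim that
\begin{equation}
\Pr(o\notin S,\ |I_o|\ge2)\le C_0\sigma,
\label{sinks}
\end{equation}
where $C_0$ depends only on $p$. If $o\notin S$ and $|I_o|=2$, then $o$ is a sink. If $|I_o|\ge3$, then two of the infinite messages have the same type $a$. Given the class of the root, this has probability at most $k_{\max}^2q_a^2$.

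To compare, choose the more likely sign for the real part of an infinite message of type $a$. Require that two given messages of type $a$ are infinite with this sign, that none is infinite with the other sign, and that all messages of other types are finite. By Lemma~\ref{notone}, this has conditional probability at least $(q_a/2)^2(c/2)^{k_{\max}}$, where we take $c=1$ if there is no mixed class. The infinite messages then lie in one quadrant and cannot cancel, so $o$ is a sink. This proves Eq.~(\ref{sinks}).

\emph{Counting.} Put $n_S=\Pr(o\in S)$ and $e_S=\frac12\E[1_{o\in S}\deg_S(o)]$. Mass transport of $\pi$ gives
\[
n_S\ge e_S+\sigma .
\]
A tree with $l$ vertices has mean degree $2-2/l$, and an infinite unimodular graph has expected degree at least two \cite[Theorem~6.1]{AL}. Hence $e_S\ge(1-1/n)n_S$, and so $\sigma\le n_S/n$.

For $n\geq2$, each non-branching vertex of $S$ is joined within $S$ to a branching vertex by a path of non-branching ones. At most $2k_{\max}$ vertices are joined in this way to the same branching vertex. Mass transport and $e_S\le n_S$ now give
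\[
k_{\max}\Pr(o\in\partial S)\ge\E[1_{o\in S}\deg(o)]-2e_S\ge\E[1_{o\in S}(\deg(o)-2)]\ge\frac{n_S}{1+2k_{\max}} .
\]
By Eq.~(\ref{sinks}), the left side is at most $k_{\max}C_0n_S/n$. Choosing $n>k_{\max}C_0(1+2k_{\max})$ forces $n_S=\sigma=0$. Equation~(\ref{sinks}) then proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{atoms}]
By Lemma~\ref{notwo}, at most one input of each sum in Eq.~(\ref{rde}) has an atom at $\infty$. The equations therefore pass to the limit, and sweeping gives a solution on $\PL$. Moreover, $q_a=0$ whenever some vertex receives two messages of type $a$. In particular $q_u=0$. Together with Lemma~\ref{notone}, this shows that every $q_a$ is less than one.

Suppose that the largest atom among all types has mass $\tau>0$. Call a type \emph{maximal} if it has such an atom. For a fixed class, no atom of a denominator has mass larger than $\tau$. An atom of mass $\tau$ must therefore have conditional mass $\tau$ for every class of the sender, and every such class has a maximal input.

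We claim that some denominator with at least two inputs has a finite atom of mass $\tau$. If $d$ is maximal, this follows from $q_u=0$. Otherwise $e$ is maximal, and every class that sends it has an input of type $e$. Then $s\geq2$ and $s+t\geq3$ for these classes, and $q_e=0$. The atom of the denominator cannot be at $\infty$, since that would make $d$ maximal. This proves the claim.

Write this denominator as $h+V$, where $h$ is any one of its inputs, and let $y$ be the atom. Then
\[
\tau=\sum_{w\in\R}\Pr(h=w)\Pr(V=y-w),\qquad\Pr(V=y-w)\le\tau .
\]
So $h$ is supported on the at most $1/\tau$ real points $w$ with $\Pr(V=y-w)=\tau$.

When the other inputs are fixed at finite values, an output is an injective function of the remaining input. By irreducibility, the supports of all types thus have the same finite size $l$. Our denominator takes at least $2l-1$ values, so $l=1$. The messages are then finite nonzero constants, which contradicts $\lambda\notin\Lambda_*$.
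\end{proof}

\section{Smoothness of solutions without atoms}
\label{app:smooth}

We use the chordal distance $\dist(x,x')=|x-x'|/(\langle x\rangle\langle x'\rangle)$ on $\PL$, where in this appendix $\langle x\rangle=\sqrt{1+x^2}$. Convolution always refers to addition in $\R$. Convolution with a compactly supported finite measure preserves every $\Sob^\gamma$, because it is an average of translations by bounded amounts.

\begin{lemma}
\label{conv}
\begin{itemize}
\item[(i)] For $\gamma\ge0$, convolution is a bounded bilinear map on $\Sob^\gamma$, and $\Sob^\gamma\subset H^\gamma(\R)$. Convolution with $C_w$ is locally bounded and strongly continuous on $\Sob^0$ for $w\in\UH\cup\R$.
\item[(ii)] For $-1/2<\gamma<0$, the positive measures in $\Sob^\gamma$ are closed under convolution and lie in $H^\gamma(\R)$.
\item[(iii)] If $W,W'$ are smooth and $m(\infty)\ne\infty$, then $\mu\mapsto W*m_*(W'*\mu)$ is bounded from $\Sob^0$ to every $\Sob^\gamma$, locally uniformly in $m$.
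\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\varphi(\xi)=\int e^{i\xi x}d\mu$ for $\xi>0$. Negative $\xi$ correspond in the same way to the coefficients $c_j$ with $j\le0$. Put $\ell_j(\xi)=e^{-\xi}L_j(2\xi)$, where $L_j$ is the Laguerre polynomial, and $\ell_{-1}=0$. A residue calculation gives $\varphi=\sum_{j\ge0}c_j(\ell_j-\ell_{j-1})$, and hence
\[
\varphi-\varphi'=2\sum_{j\ge0}c_j\ell_j,\qquad
\varphi+\varphi'=-2\sum_{j\ge0}c_j\ell_{j-1}.
\]
With $\xi=|y|^2/2$ and $y\in\R^2$, the $\ell_j$ are the radial eigenfunctions of $-\nabla^2+|y|^2$, with eigenvalues $4j+2$. For integer $\gamma$, the norm of $(c_j)_{j\ge0}$ is thus equivalent to the sum of the norms of $\varphi$ and $\varphi'$ in $H^{2\gamma}(\R^2)\cap L^2(|y|^{4\gamma}dy)$.

This space is an algebra for $\gamma\ge1$. For $\gamma=0$, the norm of the pair is that of $\varphi$ in the algebra $H^1(0,\infty)$. Convolution multiplies the functions $\varphi$, so the first two assertions hold for integer $\gamma$. Interpolation gives the remaining $\gamma$. Finally, convolution with $C_w$ multiplies $\varphi$ by $e^{iw\xi}$.

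(ii) Put $\beta=1+2\gamma\in(0,1)$. For positive $\mu$, the squared norm in $\Sob^\gamma$ is equivalent to $\iint\dist^{-\beta}d\mu\,d\mu$. This is the Euclidean Riesz energy of $\langle x\rangle^\beta\mu$. It dominates the Riesz energy of $\mu$, which gives the inclusion. Also,
\[
\langle x\rangle^\beta(\mu*\mu')\le(\langle x\rangle^\beta\mu)*\mu'+\mu*(\langle x\rangle^\beta\mu').
\]
Convolution with a finite measure preserves finiteness of the Euclidean energy.

(iii) The density of $W'*\mu$ has all derivatives bounded on $\R$. A cutoff around $m(\infty)$ therefore splits $m_*(W'*\mu)$ into a smooth measure and a compactly supported finite measure. The convolution of each with $W$ is smooth.
\end{proof}

From now on, $\nu$ is a solution of Eq.~(\ref{reduced}) without atoms, and (H1) holds. Construct a random path as follows. At each step, reveal the rule, choose an input $i$ uniformly, and reveal $V_i$. After $j$ steps,
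\[
X=g_j(X^{(j)}),
\]
where $g_j$ is a composition of maps $x\mapsto m_i(x)+V_i$. Given the revealed information, $X^{(j)}$ has the law $\nu_{a(j)}$ of its type.

\begin{lemma}
\label{holder}
There are $C,\theta>0$ such that each $\nu_a$ gives mass at most $Cr^\theta$ to every chordal ball of radius $r$.
\end{lemma}

\begin{proof}
Let $Q(r)$ be the supremum of these masses over all balls and types. Let $P(r)$ be the largest value, over types, of $\Pr(\dist(X,X')\le r)$ for independent copies $X,X'$. As there are no atoms, $Q(r)\to0$ as $r\to0$. We bound each of $Q$ and $P$ by the other.

\emph{First bound.} Divide $\R$ into intervals of length $r$, and apply the Cauchy--Schwarz inequality to $Y_1+Y_2$. For a given rule and every real $y$,
\begin{equation}
\Pr(|X-y|\le r)\le4\prod_{i=1}^2\Pr(|Y_i-Y_i'|\le r)^{1/2}\le4P(Cr).
\label{local}
\end{equation}
This controls the chordal balls whose centers lie in a bounded set.

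If $X$ lies in a ball near $\infty$, some input satisfies $|Y_i|\ge|X|/k_{\max}$. Given $V_i$, these two conditions confine $Y_i$ to a set near $\infty$ of chordal diameter at most $2k_{\max}^2r$. The pole of $m_i$ is finite by (H1), so $X_i$ is confined to a real interval of length $Cr$. Applying Eq.~(\ref{local}) to $X_i$, we conclude that, for small $r$,
\begin{equation}
Q(r)\le C_1P(C_1r).
\label{first}
\end{equation}

\emph{Growth of $g_j$.} We use Furstenberg's martingale argument \cite{Furstenberg}. The measures $(g_j)_*\nu_{a(j)}$ form a bounded martingale in $\Sob^{-1}$, so the expected squared norms of their increments are summable. Given $g_j=g$ and the type, the conditional variance of the next increment is continuous in $g$. It is positive, because $V_i$ has no atoms and distinct translates of a probability measure on $\R$ are distinct. Therefore $\sum_j\Pr(g_j\in\mathcal K)<\infty$ for every compact set $\mathcal K$.

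\emph{Second bound.} Fix $\delta>0$, and choose $\kappa$ with $Q(2\kappa)\le\delta$. A map $g$ of sufficiently large norm sends the complement of some ball of radius $\kappa$ into some other ball of radius $\kappa$. Choose $j$ and a compact set $\mathcal K$ of such maps with $\Pr(g_j\in\mathcal K)\ge1-\delta$.

With probability at most $2\delta$, either $g_j\notin\mathcal K$ or $X^{(j)}$ lies in the first ball. Since $X'$ is independent, this event contributes at most $2\delta Q(r)$ to $P(r)$. Otherwise, $\dist(X,X')\le r\le\kappa$ forces $X'$ to lie within $2\kappa$ of the center of the second ball. Given $g_j$, this has probability at most $\delta$. Given also $X'$, the variable $X^{(j)}$ must lie in a ball of radius $C_\delta r$, where $C_\delta\geq1$. Hence
\[
P(r)\le3\delta\,Q(C_\delta r).
\]

Taking $\delta=1/(6C_1)$ and using Eq.~(\ref{first}) gives $Q(r)\le\frac12Q(C_2r)$ for small $r$. Iteration proves the lemma.
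\end{proof}

We next use the following theorem of Li \cite{Li}. Let $\mathsf m$ be a probability measure on $SL_2(\R)$ whose support generates a Zariski dense subgroup. Suppose that $\int\|g\|^\delta d\mathsf m<\infty$ for some $\delta>0$, and let $\nu_{\mathsf m}$ be its stationary measure on $\PL$. Then there are $\epsilon_0,\epsilon_1>0$ such that, for large $|\xi|$,
\[
\Big|\int e^{i\xi f}\chi\,d\nu_{\mathsf m}\Big|\le|\xi|^{-\epsilon_1}.
\]
This holds for all real $f$ and all $\chi$ with $|\chi|\le1$ such that $\|f\|_{C^2}$ and the Lipschitz constant of $\chi$ are at most $|\xi|^{\epsilon_0}$, and $|f'|\ge|\xi|^{-\epsilon_0}$ on the support of $\chi$.

\begin{lemma}
\label{decay}
There is an $\alpha>0$ such that $|\E\,e^{i\xi Y_i}|\le C(1+|\xi|)^{-\alpha}$ for every input of every rule.
\end{lemma}

\begin{proof}
Start the random path at type $a$, and stop it at its first return to $a$. Then $\nu_a$ is stationary for the law $\mathsf m$ of the resulting map $g$, which we lift to $SL_2(\R)$. The return time has an exponential tail. Given the rules and the chosen inputs, the variables $V_i$ along the path are independent, and they have power tails by Lemma~\ref{holder}. So $\E\|g\|^\delta<\infty$ for small $\delta$.

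The first of these variables has no atoms, so the generated group contains a nontrivial translation. By (H1), $g(\infty)$ has no atoms, so some element moves $\infty$. The Zariski closure thus contains two distinct unipotent one-parameter subgroups, and these generate $SL_2(\R)$.

Apply Li's theorem with a smooth cutoff $\chi$ to the region $|m_i(x)|\le|\xi|^{\epsilon}$, and with a phase $f$ equal to $m_i$ on the support of $\chi$. The hypotheses hold for small $\epsilon$. By Lemma~\ref{holder}, the discarded mass is $O(|\xi|^{-\epsilon\theta})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{smooth}]
By Lemma~\ref{holder}, all $\nu_a$ lie in $\Sob^\gamma$ for some $\gamma>-1/2$. It suffices to show that any such $\gamma$ can be raised by $\alpha$.

The law of $Y_1$ lies in $H^\gamma(\R)$, and the Fourier transform of $Y_2$ decays. Hence $\nu_a\in H^{\gamma+\alpha}(\R)$ for every $a$. The law of each $Y_i$ therefore has regularity $\gamma+\alpha$ on $\PL$, except possibly at the finite point $m_i(\infty)$. A smooth cutoff splits this law into two positive measures. One lies in $\Sob^{\gamma+\alpha}$. The other is compactly supported, lies in $H^\gamma(\R)$, and inherits the decay in Lemma~\ref{decay}.

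Expand the convolution in Eq.~(\ref{reduced}) accordingly. Every term with a factor of the first kind lies in $\Sob^{\gamma+\alpha}$ by Lemma~\ref{conv}. The remaining term is compactly supported and has at least two factors. It lies in $H^{\gamma+\alpha}(\R)$, and hence also in $\Sob^{\gamma+\alpha}$.
\end{proof}

\section{Linear stability}
\label{app:stable}

We prove Proposition~\ref{stable}. By Lemma~\ref{conv}(iii), $L^2$ is compact. We may therefore suppose, for a contradiction, that $L$ has an eigenvalue $\zeta$ with $|\zeta|\ge1$.

\subsection{A holomorphic eigenfunction}

Pair $\mu\in\Sob_0^0$ with $(F_a\,dx)\in\Sob_0^0$ by $\sum_a\int f_a\,d\mu_a$, where $f_a'=F_a$. This pairing is nondegenerate. The transpose $L^T$ is again built from convolutions and M\"obius maps, so Lemma~\ref{conv}(iii) applies to its square. The range of $L^T-\zeta$ is annihilated by the eigenvector of $L$. By the Fredholm alternative, there is a nonzero smooth family $F$ with
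\begin{equation}
\zeta F_b(x)=\sum_a\E_a\sum_{i:\,a_i=b}m_i'(x)\,F_a\big(m_i(x)+V_i\big).
\label{eigen}
\end{equation}
Here $\E_a$ also averages over the inputs.

The operator $L^T$ preserves holomorphic and antiholomorphic parts. Taking one part, and conjugating if necessary, we may assume that each $F_b$ is holomorphic in $\UH$, with $(w+i)^2F_b(w)$ continuous on $\overline\UH$. Equation~(\ref{eigen}) then holds for $x\in\UH$. It remains valid if the inputs of $V_i$ are drawn from any family $\tilde\nu$ on $\overline\UH$ whose sweep is $\nu$. For such a family and any weights $\omega_b\ge0$,
\begin{equation}
|\zeta|\int|F_b|\,\omega_b\,d\tilde\nu_b\le\sum_a\E_a\Big[|F_a(X)|\sum_{i:\,a_i=b}|m_i'(X_i)|\,\omega_b(X_i)\Big].
\label{key}
\end{equation}

Let $O_a\subset\PL$ be the open set on which the density of $\nu_a$ is positive. For every rule for $a$,
\begin{equation}
x_i\in O_{a_i}\ \text{for all }i\quad\Longrightarrow\quad\sum_im_i(x_i)\in O_a,
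\label{closure}
\end{equation}
where a sum with an infinite term is $\infty$. For finite sums, this is a property of convolutions of continuous densities. At $\infty$, it holds because a lower bound $c/y^2$ on the density of one summand, for large $|y|$, passes to the sum.

Suppose that some $O_b$ misses at most one point. A type $a$ that has $b$ as an input then has $O_a\supset\R$. By (H1), a type that has $a$ as an input has positive density on all of $\PL$. By irreducibility, so does every type. There are therefore only two cases.

\subsection{Every density has at least two zeros}

Each component of $O_a$ is an arc with distinct endpoints. For real $x\in O_a$, let $\psi_x\in PSL_2(\R)$ map $(-1,1)$ onto the component of $x$, with $\psi_x(0)=x$. Put $\omega_a(x)=\psi_x'(0)$. This weight is positive, and it is $O(1+x^2)$ because $O_a$ misses two fixed points.

Given a rule and its inputs, define the rational function
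\[
\Theta(w)=\sum_im_i(\psi_{X_i}(w)).
\]
It preserves both half planes. By Eq.~(\ref{closure}), it maps $(-1,1)$ into the component of $X$. So $\psi_X^{-1}\circ\Theta$ maps the simply connected domain $(\mathbb C\setminus\R)\cup(-1,1)$ into itself and fixes zero. The Schwarz lemma gives
\begin{equation}
\sum_im_i'(X_i)\,\omega_{a_i}(X_i)\le\omega_a(X),
\label{schwarz}
\end{equation}
with equality only if $\Theta=\psi_X$.

Sum Eq.~(\ref{key}) over $b$, with $\tilde\nu=\nu$, and use Eq.~(\ref{schwarz}). Since $|\zeta|\ge1$, Eq.~(\ref{key}) is an equality for each $b$. A nonzero $F_a$ is nonzero almost everywhere on $\R$. Hence $F_a\not\equiv0$ implies $F_b\not\equiv0$ for each input $b$ of $a$, and so all $F_a$ are nonzero. It follows that $\Theta=\psi_X$ almost surely, for every rule.

The poles of the summands of $\Theta$ cannot cancel, so they must coincide. As $x$ moves in a component of $O_{a_i}$, the pole of $m_i\circ\psi_x$ moves injectively, unless the pole of $m_i$ is an endpoint of that component. The $X_i$ are independent and have no atoms. Thus the pole of $m_i$ is an endpoint of every component of $O_{a_i}$.

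The common pole of the summands is then $1$ or $-1$, so the component of $X$ has $\infty$ as an endpoint. This holds almost surely, and hence for every component of every $O_a$. If $m$ is any map applied to type $a$, the two endpoints are therefore $\infty$ and the finite pole of $m$. Evaluating $\Theta=\psi_X$ at the other end of $(-1,1)$ shows that $\sum_im_i(\infty)$ is the pole of $m$. This contradicts (H2).

\subsection{No density has a zero}

The families $\tilde\nu$ on $\overline\UH$ with sweep $\nu$ form a compact set, which $R_\lambda$ preserves. Each $\nu_a$ dominates a multiple of the standard Cauchy law. So $\tilde\nu_a$ may be chosen to contain a multiple of the uniform measure on a small disc around $i$. Define
\[
\Phi(\tilde\nu)=\sum_a\int|F_a(w)|\,\im w\,\tilde\nu_a(dw).
\]
The integrands are continuous on $\overline\UH$ and vanish on $\PL$. Thus $\Phi$ attains a positive maximum.

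We have $|m'(w)|\im w=\im m(w)$. Summing Eq.~(\ref{key}) over $b$ with $\omega_b(w)=\im w$ therefore gives
\[
|\zeta|\,\Phi(\tilde\nu)\le\Phi(R_\lambda\tilde\nu).
\]
Consequently $R_\lambda$ maps maximizers to maximizers, and at a maximizer Eq.~(\ref{key}) is an equality for each $b$.

No $F_b$ vanishes identically. Otherwise, by irreducibility, some such $b$ would be an input of a type $a$ with $F_a\not\equiv0$. As $\Phi$ does not depend on $\tilde\nu_b$, we could choose a maximizer in which $\tilde\nu_b$ contains a uniform measure on a disc. This would make Eq.~(\ref{key}) strict. Hence every member of a maximizer has positive mass in $\UH$. It has no mass on the countably many zeros of $F_b$ in $\UH$, because spreading such an atom over a small circle would increase $\Phi$.

Draw the inputs from a maximizer, fix a rule for $a$, and condition on all inputs lying in $\UH$. Equality in Eq.~(\ref{key}) gives
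\[
\arg F_a(X)=\arg\frac{\zeta F_{a_i}(X_i)}{m_i'(X_i)}\qquad\text{for every }i.
\]
There are at least two independent inputs, so both sides are almost surely constant.

Let $m$ be any map applied to type $a$. Applying the constancy of the right side to the maximizer $R_\lambda\tilde\nu$, we find that $\arg[F_a(X)/m'(X)]$ is constant too. So $\arg m'(X)$ is constant. Under our conditioning, $X$ thus lies on a ray in $\UH$ from the pole of $m$, and $m(X)$ lies on a ray from $m(\infty)$.

Now take a maximizer $\tilde\nu$, put $\tilde\nu^j=R_\lambda^j\tilde\nu$, and let $j$ exceed the number of types. Build $X$ from $\tilde\nu^j$ in two steps, fixing all rules and conditioning all initial inputs to lie in $\UH$. The independent summands $Y_i$ lie on rays from the points $m_i(\infty)$, and their sum lies on a ray from the pole of $m$. If no $Y_i$ is constant, all these rays are parallel. Then $\sum_im_i(\infty)$ is the pole of $m$, contrary to (H2). So some $Y_i$ is constant. It follows that, for some type $b$, the restriction of $\tilde\nu_b^j$ to $\UH$ is a single atom.

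Consider any rule for $b$, with inputs from $\tilde\nu^{j-1}$. The output lies in $\UH$ as soon as one input does, and it is then constant. So every other input is almost surely constant. As there are at least two inputs, all of them are point masses in $\UH$. Repeating this argument and using irreducibility, every type $a$ is a point mass at some $w_a\in\UH$ at some step. The point $w_a$ does not depend on the step, because $\nu_a=C_{w_a}$. Moreover, $w_a=\sum_im_i(w_{a_i})$ for every rule. This contradicts (H3) and completes the proof of Proposition~\ref{stable}. \qed

\end{document}
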